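# An Elementary Rounding Proof for the Capacitated b-Edge Dominating Set Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Berger, Fukunaga, Nagamochi and Parekh showed that the capacitated b-edge dominating set problem with nonnegative costs can be approximated within a factor of 8/3, and within 2 in bipartite graphs. Their proof rests on the blossom description of the capacitated edge cover polytope. We give a short proof that uses only linear programming and a counting argument. It yields the factor $2+2/g$, where $g$ is the length of a shortest odd cycle, and so gives both bounds at once. The rounded solution never exceeds the ceiling of the fractional one, so capacities need no separate treatment.

**Keywords** edge dominating set, approximation algorithm, LP rounding, half-integrality

## 1 Introduction

We write $\mathbb{Z}_+$, $\mathbb{Q}_+$ and $\mathbb{R}_+$ for the nonnegative integers, rationals and reals. In a simple undirected graph $G=(V,E)$, an edge *dominates* itself and every edge with which it shares an end. In the *capacitated b-edge dominating set* ($(b,c)$-EDS) problem, each edge $e$ has a demand $b(e)\in\mathbb{Z}_+$, a capacity $c(e)\in\mathbb{Z}_+\cup\{+\infty\}$ and a cost $w(e)\in\mathbb{Q}_+$. We seek a cheapest multiset of edges that dominates each $e$ at least $b(e)$ times and uses it at most $c(e)$ times.

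The case $b=1$, $c=+\infty$ is the ordinary EDS problem, which is NP-hard [13]. Fujito [4] approximated it within 8/3 by a reduction to edge cover. The factor was lowered to 2.1 by Carr et al. [3], and to 2 by Fujito and Nagamochi [5] and by Parekh [9]. For arbitrary demands and no capacities, Fukunaga and Nagamochi [6] obtained 8/3. Berger et al. [2, Theorems 5 and 6] extended this to arbitrary capacities, with the factor 2 for bipartite graphs. They also showed that 8/3 is the exact integrality gap of the natural relaxation.

The proof in [2] is the simplest one known to us. It quotes the description of the capacitated edge cover polytope by blossom inequalities (see [11]), which are indexed by pairs of a vertex set and an edge set. It then checks, by cases on the vertex set, that a multiple of the fractional solution satisfies them. For finite capacities, the report leaves this check as analogous to the uncapacitated one. The algorithm calls an exact solver for nonbipartite capacitated edge cover.

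Our proof needs neither the blossom inequalities nor the solver. We round up every fractional value of at least 1/2 and double the others. We then round the doubled values to 0 or 1, keeping the integer part of every vertex degree and losing a factor of at most 4/3 in cost.

The tools are classical. Doubling a fractional solution and passing to the heavier end of each edge comes from [2–4]. Lemma 1 is the half-integrality theorem that goes back to Balinski [1], proved by the rank count customary in iterative rounding [7]. Averaging over the rotations of an odd cycle is folklore; see [12] for its use with matchings. Lu, Xiao and Fang [8] showed that the edge cover relaxation with unit demands has gap $1+1/g$, using half-integrality together with the odd set inequalities. What we add is the rounding that stays below the ceiling of the fractional solution, and the resulting short proof for all demands and capacities.

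Section 2 fixes notation, and Section 3 proves the rounding lemma. Section 4 deduces the main result, Theorem 1, whose proof ends there. The rest of the paper is supplementary. Section 4.1 recovers the guarantees of the original algorithm of [2], and Section 5 shortens the proof of their limitation on stronger relaxations.

## 2 Preliminaries

Let $\delta(v)$ be the set of edges at a vertex $v$, and put $\delta(e)=\delta(u)\cup\delta(v)$ for an edge $e=uv$. For $x\in\mathbb{R}^E$ and $F\subseteq E$, put $x(F)=\sum_{e\in F}x(e)$. We call $x(\delta(v))$ the *degree* of $v$ in $x$. Ceilings and inequalities of vectors are taken entrywise. We denote by $g\ge3$ the length of a shortest odd cycle of $G$. If $G$ is bipartite, then $g=+\infty$ and $1/g=0$.

The main proof quotes only one fact [10]. Given rational inequalities defining a polyhedron in $\mathbb{R}_+^E$ and a vector $w\in\mathbb{Q}_+^E$, one can in polynomial time either find an extreme point minimizing $w^Tx$ or report that the polyhedron is empty.

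## 3 LP relaxations for the (b,c)-EDS problem and the (d,c)-edge cover problem

For $d\in\mathbb{Z}_+^V$, consider the polyhedra

$$\mathrm{EDS}(G,b,c)=\{x\in\mathbb{R}^E \mid 0\le x\le c,\ \ x(\delta(e))\ge b(e)\text{ for each }e\in E\},$$

$$\mathrm{FEC}(G,d,c)=\{p\in\mathbb{R}^E \mid 0\le p\le c,\ \ p(\delta(v))\ge d(v)\text{ for each }v\in V\}.$$

Their integer points are called *$(b,c)$-EDSs* and *$(d,c)$-edge covers*, respectively. A vertex $v$ is *tight* for $p$ if $p(\delta(v))=d(v)$.

**Lemma 1** *Let $p$ be an extreme point of $\mathrm{FEC}(G,d,c)$. The edges on which $p$ is not an integer form vertex-disjoint odd cycles, and $p$ has fractional part $1/2$ on each of these edges.*

*Proof* Let $F$ be the set of these edges, and let $T$ be the set of tight vertices that meet $F$. The system

$$q(\delta(v)\cap F)=0\quad\text{for each }v\in T \tag{1}$$

has no nonzero solution $q\in\mathbb{R}^F$, since otherwise $p\pm\varepsilon q$ would both be feasible for small $\varepsilon>0$. Hence $|F|\le|T|$. A tight vertex has integer degree, so each vertex of $T$ meets at least two edges of $F$. Therefore

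$$2|T|\le\sum_{v\in T}|\delta(v)\cap F|\le2|F|\le2|T|.$$

Equality holds throughout, so $F$ consists of disjoint cycles whose vertices lie in $T$. None of them is even, because alternating values $\pm1$ on it would solve (1). At each vertex of $T$, the two fractional parts sum to 1. Thus $q(e)=p(e)-\lfloor p(e)\rfloor-1/2$ solves (1) and must vanish. □

**Lemma 2** *Given $y,w\in\mathbb{Q}_+^E$, one can find in polynomial time a vector $z\in\mathbb{Z}_+^E$ such that*

$$z\le\lceil y\rceil,\qquad z(\delta(v))\ge\lfloor y(\delta(v))\rfloor\ \text{ for each }v\in V,\qquad w^Tz\le(1+1/g)\,w^Ty.$$

*Proof* Put $d(v)=\lfloor y(\delta(v))\rfloor$, and compute a cheapest extreme point $p$ of $\mathrm{FEC}(G,d,\lceil y\rceil)$. This polytope contains $y$, so $w^Tp\le w^Ty$.

Let $C=(e_1,\dots,e_k)$ be one of the odd cycles given by Lemma 1. The set $\{e_1,e_3,\dots,e_k\}$ meets every vertex of $C$, and so does each of its $k$ rotations around $C$. Every edge of $C$ lies in $(k+1)/2$ of the rotations. Hence the cheapest rotation $A$ satisfies $w(A)\le\frac{k+1}{2k}\,w(C)$.

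Round $p$ up on $A$ and down on $C-A$. No degree decreases, because at each vertex of $C$ one of the two cycle edges gains $1/2$ and the other loses at most $1/2$. Since $k\ge g$ and $p\ge1/2$ on $C$, the cost changes by

$$w(A)-\frac{w(C)}2\le\frac{w(C)}{2k}\le\frac1g\sum_{e\in C}w(e)p(e).$$

Doing this on every cycle gives an integer vector $z\le\lceil p\rceil\le\lceil y\rceil$ as required. □

## 4 An approximation algorithm for the (b,c)-EDS problem

---

**Algorithm 1** ROUND

**Input:** An instance $(G,b,c,w)$ of the $(b,c)$-EDS problem.
**Output:** A $(b,c)$-EDS, or "infeasible".

**Step 1:** Find $x^*$ minimizing $w^Tx$ over $\mathrm{EDS}(G,b,c)$. If the polyhedron is empty, stop and report "infeasible".

**Step 2:** For each edge $e$ with $x^*(e)\ge1/2$, set $h(e):=\lceil x^*(e)\rceil$ and $y(e):=0$. For each other edge, set $h(e):=0$ and $y(e):=2x^*(e)$.

**Step 3:** Compute $z$ from $y$ by Lemma 2, and return $\bar x:=h+z$.

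---

**Theorem 1** *For every feasible instance, ROUND returns in polynomial time a $(b,c)$-EDS of cost at most $(2+2/g)\,w^Tx^*$. In particular, it is an $8/3$-approximation algorithm for the $(b,c)$-EDS problem, and a $2$-approximation algorithm in bipartite graphs.*

*Proof* We have $\lceil t\rceil\le2t$ for $t\ge1/2$, and $\lceil2t\rceil=\lceil t\rceil$ for $0\le t<1/2$. Step 2 therefore gives

$$h+\lceil y\rceil=\lceil x^*\rceil,\qquad x^*\le h+y/2,\qquad h+y\le2x^*. \tag{2}$$

The first relation gives the capacity constraints: $\bar x\le\lceil x^*\rceil\le c$.

The second gives the demand constraints. Let $e=uv$ be an edge with $y(\delta(u))\ge y(\delta(v))$. Then

$$b(e)-h(\delta(e))\le\tfrac12\,y(\delta(e))\le y(\delta(u)).$$

The left side is an integer, so it is at most $\lfloor y(\delta(u))\rfloor\le z(\delta(u))\le z(\delta(e))$. Hence $\bar x(\delta(e))\ge b(e)$.

The third gives the cost:

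$$w^T\bar x\le(1+1/g)\,w^T(h+y)\le(2+2/g)\,w^Tx^*.$$

Finally, no $(b,c)$-EDS costs less than $w^Tx^*$. □

### 4.1 The algorithm of Berger et al.

The theorems of [2] are stated for a particular algorithm, DOMINATE($f$), with a parameter $f>0$. We show that its guarantees follow in the same way.

That algorithm computes $x^*$ and takes $c(e)$ copies of each edge in $E'=\{e\mid fx^*(e)>c(e)\}$. This leaves each edge $e$ with the residual demand $b'(e)=\max\{0,\,b(e)-c(\delta(e)\cap E')\}$. The residual demand is assigned to an end $u$ of $e$ that maximizes $x^*(\delta(u)-E')$. Let $d(u)$ be the largest demand assigned to $u$, or 0 if there is none. The algorithm adds a cheapest $(d,c)$-edge cover of $(V,E-E')$, which meets every residual demand at its assigned end.

**Theorem 2** *For a feasible instance and $f\ge2$, DOMINATE($f$) returns a $(b,c)$-EDS of cost at most $\max\{f,\,2+2/g\}\,w^Tx^*$.*

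*Proof* Let $y=2x^*$ on $E-E'$ and $y=0$ on $E'$. Since $f\ge2$, we have $\lceil y\rceil\le c$. If $b'(e)$ is assigned to $u$, then $b'(e)\le x^*(\delta(e)-E')\le y(\delta(u))$. Hence $d(u)\le\lfloor y(\delta(u))\rfloor$. By Lemma 2, the graph $(V,E-E')$ has a $(d,c)$-edge cover of cost at most $(2+2/g)\sum_{e\notin E'}w(e)x^*(e)$. The copies taken from $E'$ cost at most $f\sum_{e\in E'}w(e)x^*(e)$. □

The choices $f=8/3$ and, for bipartite graphs, $f=2$ give Theorems 5 and 6 of [2]. Their Theorem 1, a sharper bound in the absence of capacities, also needs no blossom inequalities.

**Theorem 3** *Suppose that $c=+\infty$ and $b\ne0$. Let $\beta$ be the least positive demand, and let $\kappa=2\lfloor3\beta/2\rfloor+1$ be the least odd integer that is at least $3\beta$. Then the output of DOMINATE($f$) costs at most $2(1+1/\kappa)\,w^Tx^*$.*

*Proof* Here $E'=\emptyset$, and every positive $d(v)$ is at least $\beta$. As above, $2x^*\in\mathrm{FEC}(G,d,+\infty)$, so a cheapest extreme point $p$ of this polyhedron has $w^Tp\le2w^Tx^*$.

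Let $K$ be a component of the support of $p$ that contains a cycle $C$ from Lemma 1, and let $p_K$ be the restriction of $p$ to $E(K)$. Since $p$ is extreme, a vector on $E(K)$ with degree zero at all tight vertices is zero. So $K$ has at least $|E(K)|\ge|V(K)|$ tight vertices. It follows that all its vertices are tight, that $C$ is its only cycle, and that a vector on $E(K)$ is determined by its degrees. The number $N=\sum_{v\in V(K)}d(v)=2p(E(K))$ is odd and at least $3\beta$, so $N\ge\kappa$.

For $v\in V(K)$, walk along the possibly empty path in $K$ from $v$ to $C$, and then once around $C$. Give the edges alternating signs, starting with plus, and absolute values 1 on the path and $1/2$ on $C$. The resulting vector $q_v$ has degree 1 at $v$ and degree 0 elsewhere. Moreover, $p_K+q_v$ is nonnegative and integral.

Comparing degrees gives $\sum_v d(v)q_v=p_K$. Hence $w^Tq_v\le w^Tp_K/N$ for some $v$. Adding one such $q_v$ for each such component $K$ turns $p$ into a $(d,+\infty)$-edge cover of cost at most $(1+1/\kappa)\,w^Tp$. □

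## 5 Hardness

Berger et al. also show that vertex cover inequalities cannot improve on 8/3 unless they improve on 2 for vertex cover itself [2, Theorem 7]. We keep their construction, but replace their analysis of optimal solutions by a direct lower bound.

A *vertex cover oracle* $\mathcal O$ specifies, for every graph, a system of inequalities valid for its vertex covers. The system includes $y\ge0$ and $y(u)+y(v)\ge1$ for each edge $uv$. Given a point, the oracle either accepts it or returns a violated inequality.

Consider an instance with $c=+\infty$ and $b\in\{0,1\}^E$, and let $D$ be its set of edges of demand 1. The *strengthened relaxation* minimizes $w^Tx$ over pairs $(x,y)$ such that $x\ge0$, the oracle accepts $y$ for the graph $(V,D)$, and

$$x(\delta(v))\ge y(v)\ \ (v\in V),\qquad y(u)+y(v)\ge b(uv)+x(uv)\ \ (uv\in E). \tag{3}$$

**Theorem 4** *Suppose that the strengthened relaxation has integrality gap at most $8/3-\varepsilon$ on all such instances. Then some oracle $\mathcal O'$ defines a relaxation of weighted vertex cover with gap at most $2-3\varepsilon/4$. A query to $\mathcal O'$ on $(V',E')$ takes linear time plus one query to $\mathcal O$ on a graph with $3|V'|$ vertices and $9|E'|$ edges.*

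*Proof* Let $(V',E')$ have vertex costs $w'\ge0$, and let $\tau$ be the least cost of a vertex cover. Replace each vertex $v$ by a triangle $v^1v^2v^3$ whose edges have demand 0 and cost $w'(v)$. For each $uv\in E'$, put all nine edges $u^iv^j$ into $D$, each with demand 1 and cost $2w'(V')$.

The inequalities of $\mathcal O'$ are those of $\mathcal O$ for $(V,D)$ under the substitution $y(v^i)=y'(v)$. They are valid, because this substitution maps vertex covers to vertex covers. If $\mathcal O'$ accepts $y'$, set $x=y'(v)/2$ on the triangle of $v$ and $x=0$ on $D$. Then $(x,y)$ satisfies (3) and costs $\frac32w'^Ty'$.

Every integral solution costs at least $2\tau$. This is clear if it uses an edge of $D$. Otherwise, let $S$ be the set of $v\in V'$ for which the solution touches all of $v^1,v^2,v^3$. The set $S$ is a vertex cover, since untouched $u^i$ and $v^j$ with $uv\in E'$ would leave $u^iv^j$ undominated. The solution uses at least two edges of the triangle of each $v\in S$, which proves the claim.

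Thus $2\tau\le(8/3-\varepsilon)\cdot\frac32\,w'^Ty'$, that is, $\tau\le(2-3\varepsilon/4)\,w'^Ty'$. □

## 6 Conclusion

The factors 8/3 and 2 for the $(b,c)$-EDS problem follow from one rounding lemma and the three entrywise relations (2). The algorithm solves two linear programs of polynomial size and makes one choice on each of a set of disjoint odd cycles. We have not reproved the bounds of [2, Theorems 2 and 4] for uncapacitated instances with positive or uniform demands, nor the results on the related problems in Section 6 of that report.

## References

1. M. L. Balinski. Integer programming: methods, uses, computations. *Management Science*, 12:253–313, 1965.
2. A. Berger, T. Fukunaga, H. Nagamochi, and O. Parekh. Capacitated b-edge dominating set and related problems. Technical Report TR-2006-009, Emory University, 2006. Journal version: Approximability of the capacitated b-edge dominating set problem. *Theoretical Computer Science*, 385:202–213, 2007. Theorem numbers refer to the report.
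3. R. Carr, T. Fujito, G. Konjevod, and O. Parekh. A 2 1/10-approximation algorithm for a generalization of the weighted edge-dominating set problem. *Journal of Combinatorial Optimization*, 5:317–326, 2001.
4. T. Fujito. Approximating edge dominating sets in weighted graphs. *RIMS Kôkyûroku*, 1120, 1999.
5. T. Fujito and H. Nagamochi. A 2-approximation algorithm for the minimum weight edge dominating set problem. *Discrete Applied Mathematics*, 118:199–207, 2002.
6. T. Fukunaga and H. Nagamochi. Approximation algorithms for the b-edge dominating set problem and its related problems. In *Proceedings of COCOON 2005*. Springer, 2005.
7. L. C. Lau, R. Ravi, and M. Singh. *Iterative Methods in Combinatorial Optimization*. Cambridge University Press, 2011.
8. T. Lu, H. Xiao, and Q. Fang. Approximate core allocations for edge cover games. arXiv:2308.11222, 2023.
9. O. Parekh. Edge dominating and hypomatchable sets. In *Proceedings of SODA 2002*, pages 287–291, 2002.
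10. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
11. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
12. V. V. Vazirani. The general graph matching game: approximate core. *Games and Economic Behavior*, 132:478–486, 2022.
13. M. Yannakakis and F. Gavril. Edge dominating sets in graphs. *SIAM Journal on Applied Mathematics*, 38:364–372, 1980.
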